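# Grid Refinement and the Limits of Accelerated Time Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time iteration can be accelerated by applying Howard's improvement step to the derivative of the value function. I show that, under linear interpolation, the accelerated method needs an ever better initial guess to preserve concavity as the grid is refined. The results cover every deterministic, analytic, strongly concave model with one state variable whose optimal policy is interior and has slope between zero and one, subject to two nondegeneracy conditions at the steady state. On a uniform grid of mesh $h$, the largest initial error that guarantees concavity and convergence is $h^{1+o(1)}$ for any fixed number $H\ge2$ of improvement steps. It is of exact order $h^{1/3}$ when the improvement loop is run to its limit. For plain time iteration it is bounded away from zero. With finite $H\ge2$ and a finite-difference policy slope, arbitrarily good guesses admit non-convergent runs on all sufficiently fine grids, even though every root selected is a local maximiser.

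## 1. Introduction

Euler equation methods owe much of their convenience to concavity. While the marginal value of the state is decreasing, the first-order condition has at most one root, and finding it solves the agent's problem. Rendahl (2013) shows that time iteration retains this structure under a broad class of inequality constraints.

His Appendix B proposes a faster method, which applies the improvement step of Howard (1960) directly to marginal values. He argues that it converges at the rate of Howard's algorithm, provided that the policies remain differentiable and the value functions concave. His numerical results contain a puzzle, however. With linear interpolation, the faster method converges for all seven parameterisations on 10 and 100 nodes, yet fails for three of them on 1,000 nodes.

This paper shows that refining the grid can by itself break the method. I consider smooth deterministic models with one state variable in which no constraint binds. Without a grid, Rendahl's hypotheses then hold at every iteration from any sufficiently close analytic guess. With a grid, and under two nondegeneracy conditions, matters are different.

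Suppose the guess is the true marginal value plus a small constant $\varepsilon$, and take any fixed number $H\ge2$ of improvement steps. On every sufficiently fine grid, the second iterate has total variation at least of order $\varepsilon^2/h$. The next Euler equation has, on average, at least that order of roots per node. I determine the sharp power of $h$ at which the initial error must vanish to preserve concavity, and I construct runs that never converge.

The closest earlier work concerns policy iteration on the *level* of the value function. Puterman and Brumelle (1979) analyse it as Newton's method. Santos and Rust (2004) prove fast convergence under piecewise linear interpolation and study how the constants in their upper bounds depend on the grid. The results here are lower bounds for the algorithm on *slopes*, with matching exponents.

The sharp exponents also cover Newton's method for the discretised time iteration equation, an approach associated with Pablo Winant's "improved time iteration" in the software package *dolo*. Mesh independence, which Allgower *et al.* (1986) establish for Newton's method under suitable conditions, is therefore not available here for the region in which concavity is preserved.

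The underlying difficulty, that a Newton step can lose a derivative, is classical (Moser, 1961). In continuous time, Tang *et al.* (2023) address the ill-posedness of deterministic policy iteration, and Cho and Kim (2026) give mesh-dependent upper bounds. Hall *et al.* (2026) show that mismatched quadrature can prevent policy iteration from converging. I know of no earlier result that quantifies the amplification of interpolation error in an accelerated Euler equation method.

## 2. Analysis

This section describes the models and the algorithm, states four propositions, and explains the mechanism behind them.

### 2.1. The Problem and the Algorithm

Let $X$ be a compact interval and $\beta\in(0,1)$. Consider

$$v(x)=\max_{y\in X}\{F(x,y)+\beta v(y)\},\tag{1}$$

with optimal policy $g$. A function is called analytic on a compact set if it extends analytically to a neighbourhood.

ASSUMPTION 1. *The function $F$ is analytic on $X\times X$, its Hessian is negative definite, and $F_{xy}>0$. The function $v$ is analytic on $X$, $g(X)\subset\operatorname{int}X$, and $g'<1$ on $X$.*

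Put $a(x)=-F_{yy}(x,g(x))-\beta v''(g(x))>0$. Then

$$g'=F_{xy}/a\in(0,1),\qquad v''=F_{xx}+F_{xy}^2/a<0.$$

There is a unique steady state, which I normalise to $0$. Write $\lambda=g'(0)$ and $q=\beta\lambda$.

ASSUMPTION 2. *$v'''(0)\ne0$ and $\lambda\neq1/2$.*

The grid consists of equidistant nodes $x_i$ with mesh $h$, including the endpoints of $X$. A function on the grid is identified with its linear interpolant.

DEFINITION 1. *Let $H\in\{1,2,\dots,\infty\}$. Given a grid function $p$, one* ***round*** *of the improvement algorithm finds, at each node, a root $y_i$ of*

$$F_y(x_i,y_i)+\beta p(y_i)=0.\tag{2}$$

*It then computes a policy slope $G_i$, sets $u^0=p$, and iterates on*

$$u^{j+1}_i=F_x(x_i,y_i)+G_i\,[F_y(x_i,y_i)+\beta u^j(y_i)].\tag{3}$$

*The output is $p^+=u^H$, understood as a limit if $H=\infty$.*

I consider two versions.

* In the *difference version*, $G_i=(y_{i+1}-y_{i-1})/(2h)$, with one-sided differences at the endpoints. This is the implementation in Rendahl (2013, Section 3.2.2).
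* In the *Newton version*, $G_i=F_{xy}/(-F_{yy}-\beta p'(y_i))$, where $p'$ is the right derivative.

The case $H=1$ is plain time iteration, $(Tp)_i=F_x(x_i,y_i)$. Define the residual $r=Tp-p$ and the linear operator $(Lw)_i=\beta G_iw(y_i)$. By (2) and (3),

$$p^+=p+\sum_{j<H}L^jr.\tag{4}$$

In particular, the Newton version with $H=\infty$ is Newton's method for $p=Tp$.

Let $p_n$ denote the output of round $n$. An iterate represents a concave value function exactly when it is (weakly) decreasing.

### 2.2. Results

The first proposition records that neither acceleration nor interpolation causes trouble on its own.

PROPOSITION 1. *Let Assumption 1 hold.*

(i) *Run the algorithm without a grid, with $G$ equal to the derivative of the current policy, from $v'+\varepsilon\psi$ with $\psi$ analytic on $X$. For every $H$ and all small $\varepsilon$, the policies are analytic, and the iterates are decreasing and converge uniformly to $v'$.*

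(ii) *For small $h$, the operator $T$ has a fixed point $p_h=v'+O(h^2)$. There is a $c>0$, independent of $h$, such that time iteration started from the nodal values of $v'+f$ has decreasing iterates and converges to $p_h$ whenever $\|f\|_{C^2}\le c$.*

The main result concerns their combination. For $\varepsilon>0$, put

$$\sigma_n=\varepsilon^n/h^{n-1}.$$

PROPOSITION 2. *Let Assumptions 1 and 2 hold. Start either version from the nodal values of $v'+\varepsilon\psi$, where $\psi$ is analytic on $X$ and $\psi(0)\ne0$.*

(i) *Let $2\le H<\infty$ and $n\ge2$. There is a $c>0$ such that the following holds whenever $\sigma_{n-1}\le c$ and $\sigma_n\ge1/c$. The iterates $p_0,\dots,p_{n-1}$ are decreasing, but $p_n$ is not. The total variation of $p_n$ is at least $c\sigma_n$. With $p=p_n$, equation (2) has at least $c\sigma_n$ roots on average over the nodes.*

(ii) *Let $H=\infty$, and suppose that $\chi(x)=\psi(g(x))^2/a(x)$ satisfies $\chi'(0)\ne0$. The same statement holds for $n=2$, with $\varepsilon^3/h$ in place of $\sigma_2$.*

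Since $\sigma_1=\varepsilon$, each fixed small $\varepsilon$ leads to a loss of concavity in the second round on all sufficiently fine grids.

DEFINITION 2. *An initial guess is* ***safe*** *if all its iterates are well defined and decreasing, and converge to $p_h$. The* ***safe radius*** *$\rho_H(h)$ is the supremum of those $\varepsilon$ for which the nodal values of $v'+f$ are safe whenever $\|f\|_{C^2}\le\varepsilon$.*

PROPOSITION 3. *Let Assumptions 1 and 2 hold, and fix $H$ and any $\kappa<1$. For either version there are $c,C>0$ such that, for all small $h$,*

$$
\begin{aligned}
c&\le\rho_H(h) &&\text{if } H=1,\\
ch&\le\rho_H(h)\le h^{\kappa} &&\text{if } 2\le H<\infty,\\
ch^{1/3}&\le\rho_H(h)\le Ch^{1/3} &&\text{if } H=\infty.
\end{aligned}
$$

*Moreover, every guess within $ch$ of $v'$ in the supremum norm is safe.*

The upper bounds use only constant or affine errors, so measuring the error in a stronger smoothness norm would not improve them.

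Once concavity is lost, the algorithm must choose among roots. Checking that each root is a local maximiser does not guarantee convergence.

PROPOSITION 4. *Let Assumptions 1 and 2 hold. Consider the difference version with $2\le H<\infty$, started as in Proposition 2. There is a $c>0$ such that, whenever $\varepsilon\le c$ and $h\le c\varepsilon^3$, some infinite run has the following properties.*

(i) *In every round, each $y_i$ is an interior local maximiser of $y\mapsto F(x_i,y)+\beta\int^y p$.*

(ii) *In every round from the fourth onwards, $\max_i|y_i-g(x_i)|\ge c$.*

The proofs are in Appendix A.

### 2.3. Discussion

Linear interpolation leaves a ripple of height $h^2$ in the policy. The improvement step differentiates the policy, which divides the ripple by $h$, and then multiplies it by the current residual.

With finite $H$, the residual remains of order $\varepsilon$ for any fixed number of rounds. The ripple therefore has height $\varepsilon h$ after one round and $\varepsilon^2$ after two. At that point it no longer vanishes as the grid is refined. With $H=\infty$ the second residual is of order $\varepsilon^2$, and the second ripple has height $\varepsilon^3$. Concavity is lost when the height is large relative to $h$.

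The work in the proof is to exclude cancellation. The sum in (4) superimposes rescaled copies of the ripple, and central differences annihilate some oscillations altogether. Lemmas 2 and 3 show that neither effect removes the ripple.

Proposition 3 also identifies a remedy. A solution computed on a mesh $h'$ is within $O(h'^2)$ of $v'$. It is therefore a safe guess on a mesh $h$ when $h'$ is a sufficiently small multiple of $\sqrt h$.

## 3. An Example

Consider the deterministic growth model with logarithmic utility and full depreciation,

$$F(k,k')=\ln(k^\alpha-k'),\qquad \alpha\in(0,1).$$

Its familiar solution is

$$g(k)=\alpha\beta k^\alpha,\qquad v'(k)=\frac{\alpha}{(1-\alpha\beta)k}.$$

At the steady state $\lambda=\alpha$ and $v'''>0$. Assumptions 1 and 2 thus hold on a small interval centred there, provided that $\alpha\neq1/2$.

Take $\psi\equiv1$. Direct calculation gives

$$\chi(k)=1/a(k)=\alpha\beta(1-\alpha\beta)^2k^{2\alpha},$$

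whose derivative is nonzero. Both parts of Proposition 2 therefore apply to the guess $v'+\varepsilon$.

For fixed small $\varepsilon$, the gridless improvement algorithm converges from this guess, and so does plain time iteration on every fine grid. Yet for each $H\ge2$, the third Euler equation of the implemented algorithm has an average number of roots that grows at least in proportion to the number of nodes.

## 4. Concluding Remarks

For the models studied here, the good behaviour of time iteration does not extend to its accelerated version uniformly in the mesh. A single additional improvement step reduces the safe radius from a constant to $h^{1+o(1)}$. Completing the improvement loop raises it only to order $h^{1/3}$.

Two limits of the analysis should be kept in mind. Proposition 4 establishes that a non-convergent run exists, and does not say that every root finder will follow it. Also, Rendahl's computations involve shocks and a binding constraint, which I have not treated. The mechanism above is consistent with the failures he reports, but I have not shown that it caused them.

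## A Proofs

Positive constants $c,C$ may change from line to line, but never depend on $h$ or $\varepsilon$. Limits refer to a sequence of grids and inputs with $h\to0$. The supremum norm is $\|\cdot\|$, and

$$\Delta u_i=u_{i+1}-u_i,\qquad \Delta^2u_i=u_{i+1}-2u_i+u_{i-1}.$$

For a grid function $p$, let $e$ be the grid function with values $p_i-v'(x_i)$, and put

$$s=s(p)=\|e\|+\operatorname{Lip}e+h,\qquad K=K(p)=h+\max_i|\Delta^2p_i|/h .$$

Note that $K\le Cs$. Roughness on $J_\delta=[-\delta,\delta]$ is measured by the seminorm

$$[u]_\delta=\sum_{x_i\in J_\delta}|\Delta^2u_i|.$$

Finally, define $(L_*f)(x)=\beta g'(x)f(g(x))$, and read $L^\infty$ as $0$.

LEMMA 1. *Let Assumption 1 hold. There is a $c_0>0$ such that $s\le c_0$ implies the following.*

(a) *The function $p$ is decreasing, and (2) has a unique root $y(x)$ for every $x\in X$. Moreover,*

$$y=g+O(\|e\|+h^2),\quad y'=g'+O(s),\quad G=g'+O(s),$$
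$$|\Delta G_i|\le CK,\quad |\Delta^2y_i|\le ChK,\quad \|L\|\le\beta.$$

(b) *The operator $T$ has a fixed point $p_h=v'+O(h^2)$, and*

$$r=-(I-L)(p-p_h)+O(s\|p-p_h\|),$$
$$p^+-p_h=L^H(p-p_h)+O(s\|p-p_h\|).$$

(c) *Every $L^jr$ and every sum $\sum_{i<j}L^ir$, $j\le\infty$, has Lipschitz constant at most $C(s+\|r\|K/h)$. The same bound holds for $s(p^+)$.*

*Proof.* (a) We have $p=v'+O(\|e\|+h^2)$ and $p'=v''+O(s)<0$. Since $g$ is interior, the root exists, is unique, and satisfies the first estimate. Implicit differentiation gives

$$y'=\frac{F_{xy}(x,y)}{-F_{yy}(x,y)-\beta p'(y)}=g'+O(s).\tag{A.1}$$

Thus $y'$ lies in a fixed compact subinterval of $(0,1)$. The *breakpoints* $\xi_k=y^{-1}(x_k)$ are therefore at least $\mu h$ apart, for a fixed $\mu>1$. Between breakpoints, $|y''|\le C$. At $\xi_k$, the derivative $y'$ has a jump $d_k$ with

$$c|\Delta^2p_k|/h\le|d_k|\le C|\Delta^2p_k|/h.\tag{A.2}$$

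Since $G_i$ is either a local average or a one-sided value of $y'$, the remaining estimates follow.

(b) Let $\tilde p$ have policy $\tilde y$, and suppose $s(\tilde p)=O(s)$. Subtracting the two first-order conditions gives

$$(a+O(s))(y-\tilde y)=\beta(p-\tilde p)(y).$$

Hence

$$Tp-T\tilde p=\beta(g'+O(s))\,(p-\tilde p)(y).\tag{A.3}$$

The operator $T$ moves the interpolant of $v'$ by $O(h^2)$. By (A.3) it is a $\beta$-contraction on the ball of radius $Ah^2$ about that interpolant, for small $h$. It maps this ball into itself if $A$ is large. This yields $p_h$, with $s(p_h)=O(h)$. Taking $\tilde p=p_h$ in (A.3) gives the formula for $r$, and (4) gives the formula for $p^+$.

(c) By (A.1), the derivative of $F_x(x,y(x))$ is $v''+O(s)$. Hence $\|r\|+\operatorname{Lip}r\le Cs$. Part (a) gives

$$\operatorname{Lip}(Lw)\le\beta\operatorname{Lip}w+C\|w\|K/h.$$

Iterating this inequality and using $\|L\|\le\beta$ proves the claim. □

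I repeatedly use the following consequence of (a). If $s\to0$ and $w=f+o(1)$ uniformly, with $f$ continuous, then $Lw=L_*f+o(1)$.

The next lemma shows that roughness in $G$ passes to $p^+$. Its use of $I-L$ is the device behind the Eneström–Kakeya theorem.

LEMMA 2. *Let Assumption 1 hold and $2\le H\le\infty$. Suppose that $s\to0$ and that $r=\tau(\phi+o(1))$ uniformly, where $\tau/h\to\infty$, $\phi$ is continuous, and $\phi(0)\ne0$. Then, for every sufficiently small fixed $\delta$,*

$$[p^+]_\delta\ge c\tau[G]_\delta-o(\tau K/h).$$

*Proof.* Drop the subscript $\delta$. For a grid function $w$, put $z_i=w(y_i)$. Then

$$\Delta^2(Gz)_i=z_i\Delta^2G_i+G_i\Delta^2z_i+\Delta G_i\Delta z_i+\Delta G_{i-1}\Delta z_{i-1}.$$

Since $w$ is piecewise linear,

$$\Delta^2z_i=w'(y_i)\Delta^2y_i+\sum_kb_{ik}\Delta^2w_k/h .$$

Here $b_{ik}=y_{i+1}-x_k$ if $y_i<x_k\le y_{i+1}$, $b_{ik}=x_k-y_{i-1}$ if $y_{i-1}<x_k\le y_i$, and $b_{ik}=0$ otherwise. If $y_m<x_k\le y_{m+1}$, then $\sum_ib_{ik}=\Delta y_m$.

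For $x_i\in J_\delta$, the nodes $x_k$ with $b_{ik}\neq0$ eventually lie in $J_\delta$, because $g$ contracts towards $0$. On $J_\delta$ and the adjacent nodes, for small $\delta$,

$$\beta\,(\max G)(\max\Delta y/h)\le\beta(\lambda+C\delta+o(1))^2\le q.$$

Summing over $J_\delta$ and using Lemma 1(a), we obtain for any constant $\bar w$

$$\Big|[Lw]-\beta|\bar w|[G]\Big|\le\beta\max_{J_\delta}|w-\bar w|\,[G]+q[w]+CK\operatorname{Lip}w.\tag{A.4}$$

Let $R$ stand for any term that is $o(\tau K/h)$. Lemma 1(a) gives $[p]+[r]\le CK=R$. For the functions in Lemma 1(c), the last term of (A.4) is $O(Ks+\tau K^2/h)=R$.

Normalise $|\phi(0)|=1$, and now let $w=\sum_{j<H}L^jr$. We have $L^jr=\tau(L_*^j\phi+o(1))$ and $(L_*^j\phi)(0)=q^j\phi(0)$. By continuity, (A.4) gives

$$[Lw]\ge\beta\tau\Big(\sum_{j<H}q^j-\eta\Big)[G]-q[w]-R,$$

where $\eta=\eta(\delta)\to0$ as $\delta\to0$. For finite $H$ and $j<H$ it also gives

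$$[L^{j+1}r]\le\beta\tau(q^j+\eta)[G]+q[L^jr]+R,$$

and consequently

$$[L^Hr]\le\beta\tau\Big(Hq^{H-1}+\frac{\eta}{1-q}\Big)[G]+R.$$

The identity $Lw=w-r+L^Hr$ now implies

$$2[w]\ge\beta\tau\Big(\sum_{j<H}q^j-Hq^{H-1}-\frac{2\eta}{1-q}\Big)[G]-R.$$

For $H=\infty$ this holds with $Hq^{H-1}$ omitted. For every $H\ge2$,

$$\sum_{j<H}q^j-Hq^{H-1}\ge1-q.$$

Take $\delta$ small and use $[p^+]\ge[w]-[p]$. □

The last lemma shows that interpolation creates roughness in $G$, and that roughness in $p$ passes to $G$.

LEMMA 3. *Let Assumptions 1 and 2 hold.*

(a) *If $p$ interpolates $v'+\varepsilon\psi$, with $\psi$ analytic and $\varepsilon\to0$, then $\liminf[G]_\delta>0$ for every small $\delta$.*

(b) *Suppose that $\sigma\to0$, $\sigma/h\to\infty$, $s\le C\sigma$, and $\liminf[p]_\delta/\sigma>0$ for every small $\delta$. Then $\liminf h[G]_\delta/\sigma>0$ for every small $\delta$.*

*Proof.* (a) Put $\bar p=v'+\varepsilon\psi$, and let $\bar y$ be its exact policy. Let $B(t)=\{t\}(1-\{t\})$, where braces denote the fractional part. The interpolation error is

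$$p(y)-\bar p(y)=\tfrac12h^2\bar p''(y)B((y-x_0)/h)+O(h^3).$$

With $\theta_i=(y_i-x_0)/h$, it follows that

$$y_i=\bar y(x_i)+h^2\gamma(x_i)B(\theta_i)+O(h^3).$$

Here $\bar y$ and $\gamma$ have derivatives bounded uniformly in $\varepsilon$, and

$$\gamma(x)=\gamma_0+O(|x|+\varepsilon),\qquad \gamma_0=\frac{\beta v'''(0)}{2a(0)}\ne0.$$

*Difference version.* We have

$$G_i=\bar y'(x_i)+\tfrac12h\gamma(x_i)[B(\theta_{i+1})-B(\theta_{i-1})]+O(h^2).$$

Define $b(t)=B(t+\lambda)-B(t-\lambda)$ and $D(t)=b(t+\lambda)-2b(t)+b(t-\lambda)$. Over $W$ consecutive nodes of $J_\delta$, we have $\theta_{i+k}=\theta_i+k\lambda+O(W\delta)+o(1)$. Since $B$ is Lipschitz,

$$\Delta^2G_{i+k}=\tfrac12h\gamma_0\,[D(\theta_i+k\lambda)+O(W\delta)+o(1)].\tag{A.5}$$

Suppose that, for some $\theta$, $D(\theta+k\lambda)=0$ for all $k\ge1$. The bounded sequence $b(\theta+k\lambda)$ is then affine in $k$, hence constant. Its partial sums telescope and are bounded, so the constant is zero. But $b(t)=0$ requires $2t\in\mathbb Z$ or $2\lambda\in\mathbb Z$. Applying this at $\theta$ and $\theta+\lambda$ gives $\lambda=1/2$, which is excluded.

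By continuity and compactness of $\mathbb R/\mathbb Z$, there are therefore $W$ and $c$ such that $\sum_{k=1}^W|D(\theta+k\lambda)|\ge c$ for all $\theta$. For small $\delta$, (A.5) shows that each block of $W$ nodes contributes at least $ch$ to $[G]_\delta$. The number of disjoint blocks is of order $\delta/h$.

*Newton version.* By (A.1), on $J_\delta$ the function $y''$ equals a fixed constant plus $O(\delta)+o(1)$ between breakpoints. Each jump equals $h(d+O(\delta)+o(1))$, where $d\neq0$ because $v'''(0)\ne0$. Since $y'$ is bounded away from $0$ and $1$, there is a fixed $W$ such that any $W$ consecutive cells include one with a breakpoint and one without. Each block again contributes at least $ch$.

(b) Constants in this part may depend on $\delta$. The interval $y(J_{\delta/2})$ eventually contains a fixed neighbourhood of $0$. By (A.2),

$$\sum_{\xi_k\in J_{\delta/2}}|d_k|\ge c\sigma/h,\qquad \max_k|d_k|\le C\sigma.\tag{A.6}$$

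Define $i(k)$ by $x_{i(k)}<\xi_k\le x_{i(k)+1}$. This map is injective because $\mu>1$.

In the Newton version, $\Delta G_{i(k)}=d_k+O(h)$. In the difference version,

$$\Delta G_i=\sum_ld_l\,\omega\big((\xi_l-x_i)/h\big)+O(h),$$

where $\omega$ equals $1/2$ on $[0,1]$, vanishes outside $[-1,2]$, and is linear in between. For $i=i(k)$, only $l=k-1,k,k+1$ can contribute. With $t=(\xi_k-x_i)/h\in(0,1]$, twice the combined weight of $k\pm1$ is at most

$$(2-t-\mu)_++(1+t-\mu)_+\le(2-\mu)_+=:\nu<1.$$

In both versions, therefore,

$$|d_k|\le2|\Delta G_{i(k)}|+Ch+\nu\max\{|d_{k-1}|,|d_{k+1}|\}.$$

Iterate this inequality $M$ times and sum over $k$. By (A.6),

$$c\sigma/h\le C_M\sum_{x_i\in J_{3\delta/4}}|\Delta G_i|+C+C\nu^M\sigma/h.$$

For a large fixed $M$, this yields $\sum_{x_i\in J_{3\delta/4}}|\Delta G_i|\ge c\sigma/h$.

It remains to pass to second differences, by a discrete Landau inequality. The sequence $z_i=G_i-g'(x_i)$ is $O(\sigma)$ and satisfies

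$$W\Delta z_i=z_{i+W}-z_i-\sum_{k=1}^{W-1}(W-k)\Delta^2z_{i+k}.$$

Summing absolute values over $J_{3\delta/4}$ gives

$$c\sigma/h-C\le\frac{C\sigma}{Wh}+W([G]_\delta+Ch).$$

A large fixed $W$ completes the proof. □

### A.1 Proof of Proposition 1

(i) Let $U$ be the set of complex points within a small distance of $X$. The primitives, $v$, $g$ and $\psi$ extend holomorphically, with $a$ bounded away from zero and $\sup_U|g'|<1$. Thus $g(U)$ is relatively compact in $U$.

Let $p=v'+e$, where $e$ is holomorphic on $U$, real on $X$, and small in the supremum norm $\|\cdot\|_U$. The implicit function theorem gives a holomorphic policy $y=g+O(\|e\|_U)$. Formula (A.1), with Cauchy's estimate for $e'(y)$, gives $y'=g'+O(\|e\|_U)$. Hence $y(U)\subset U$ and $\|L\|_U\le\beta$.

Expanding the first-order condition gives $Tp-v'=Le+O(\|e\|_U^2)$. By (4), the next error is $L^He+O(\|e\|_U^2)$. Small errors therefore decrease geometrically, and Cauchy's estimate keeps $p'<0$ on $X$.

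(ii) Lemma 1 provides $p_h$. For small $s$, (A.3) gives $\|Tp-p_h\|\le\beta\|p-p_h\|$. By (A.1),

$$\frac{d}{dx}F_x(x,y(x))-v''(x)=(\beta g'(x)^2+O(s))\,e'(y(x))+O(\|e\|+h).$$

The next error thus has Lipschitz constant at most $\beta\operatorname{Lip}e+C(\|e\|+h)$. By induction, $s(p_n)\le C(\|f\|_{C^2}+h)$ for all $n$, and the claim follows. □

### A.2 Proof of Proposition 2

If no suitable $c$ existed, taking $c=1/m$ would produce a sequence of counterexamples. It therefore suffices to prove the conclusions eventually, with some positive constant, along any sequence with $\sigma_{n-1}\to0$ and $\sigma_n\to\infty$. In (ii) the conditions are $\varepsilon\to0$ and $\varepsilon^3/h\to\infty$. In both cases $\varepsilon\to0$ and $\varepsilon/h\to\infty$.

*Finite $H$.* Put $\psi_k=L_*^{Hk}\psi$. I claim that, for $1\le k\le n$ and every small $\delta$,

$$p_k-p_h=\varepsilon(\psi_k+o(1)),\qquad s(p_k)\le C\sigma_k,\qquad \liminf[p_k]_\delta/\sigma_k>0.\tag{A.7}$$

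For $k=0$ the first statement holds, and $s(p_0)\le C\varepsilon$ and $K(p_0)\le Ch=C\sigma_0$.

Consider the round with input $p_k$, where $k<n$. By induction, $s(p_k)\to0$ and $K(p_k)\le C\sigma_k$. In particular $p_k$ is decreasing. Lemma 1(b) gives the first statement for $k+1$, together with

$$r=\varepsilon\big((L_*-I)\psi_k+o(1)\big).$$

The limiting function has value $(q-1)q^{Hk}\psi(0)\ne0$ at the steady state. Lemma 1(c) gives the second statement, since $\sigma_{k+1}=\varepsilon\sigma_k/h$.

Lemma 3 gives $[G]_\delta\ge c\sigma_k/h$, by part (a) if $k=0$ and by part (b) otherwise. Lemma 2 with $\tau=\varepsilon$ then gives the third statement.

*Infinite $H$.* The same argument for the first round yields $s(p_1)\le C\varepsilon$ and $[p_1]_\delta\ge c\varepsilon$. To find the second residual, define

$$\ell(x,y)=v(x)-F(x,y)-\beta v(y).$$

On the graph of $g$, both $\ell$ and its gradient vanish, and $\ell_{yy}=a$. The exact policy for $v'+\varepsilon\psi$ is $\bar y=g+\varepsilon\beta\psi(g)/a+O(\varepsilon^2)$ in $C^1$. Hence

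$$\ell(x,\bar y(x))=\tfrac12\beta^2\varepsilon^2\chi(x)+O(\varepsilon^3)\quad\text{in }C^1.$$

In the first round, $y=\bar y+O(h^2)$, $G=\bar y'+O(h)$ and $\ell_y=O(\varepsilon)$. Since $p_1$ is a fixed point of (3), its error $e_1$ satisfies

$$(I-L)e_1=-(\ell_x+G\ell_y)+O(h^2)=-\tfrac12\beta^2\varepsilon^2(\chi'+o(1)).$$

Therefore

$$p_1-p_h=-\tfrac12\beta^2\varepsilon^2\big((I-L_*)^{-1}\chi'+o(1)\big).$$

By Lemma 1(b), the second residual is $\tfrac12\beta^2\varepsilon^2(\chi'+o(1))$. Lemma 3(b) with $\sigma=\varepsilon$, followed by Lemma 2 with $\tau=\varepsilon^2$, gives $[p_2]_\delta\ge c\varepsilon^3/h$.

*Variation and roots.* Write $\sigma$ for $\sigma_n$ or $\varepsilon^3/h$, as appropriate. For every small $\delta$, the variation of $p_n$ on $J_{2\delta}$ is at least $[p_n]_\delta/2\ge c\sigma\to\infty$. Since $p_n=v'+O(\varepsilon)$ is bounded, it is not monotone.

For $y$ near $0$, define the endogenous grid point $\xi(y)$, as in Carroll (2006), by

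$$F_y(\xi(y),y)+\beta p_n(y)=0.$$

Because $F_{xy}>0$, it is unique and equals $g^{-1}(y)+O(\varepsilon)$. Across each cell,

$$|\xi(x_{k+1})-\xi(x_k)|\ge c|p_n(x_{k+1})-p_n(x_k)|-Ch.\tag{A.8}$$

At every node strictly between $\xi(x_k)$ and $\xi(x_{k+1})$, equation (2) has a root in $(x_k,x_{k+1})$. Summing over cells gives at least $(c\sigma-C)/h$ roots in total, while there are $O(1/h)$ nodes. □

### A.3 Proof of Proposition 3

The case $H=1$ is Proposition 1(ii).

*Lower bounds.* If $\|p-p_h\|\le c_1h$ and $h$ is small, then $s\le3c_1$. Lemma 1(b) gives

$$\|p^+-p_h\|\le(\beta+Cc_1)\|p-p_h\|.$$

For small $c_1$, every guess in this ball is safe. Since $p_h=v'+O(h^2)$, this proves the final assertion and $\rho_H(h)\ge ch$.

Now let $H=\infty$ and $\|f\|_{C^2}\le\varepsilon=c_2h^{1/3}$. Then $s(p_0)\le C\varepsilon$, $\|r\|\le C\varepsilon$ and $K(p_0)\le Ch$. Lemma 1(c) gives $s(p_1)\le C\varepsilon$, so $p_0$ and $p_1$ are decreasing. Two applications of Lemma 1(b) give

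$$\|p_1-p_h\|\le C\varepsilon^2,\qquad\|p_2-p_h\|\le C\varepsilon^3=Cc_2^3h.$$

For small $c_2$, the iterate $p_2$ lies in the safe ball.

*Upper bounds.* For finite $H\ge2$, choose $n\ge2$ and $\kappa'>\kappa$ with

$$\frac{n-2}{n-1}<\kappa'<\frac{n-1}{n}.$$

With $\varepsilon=h^{\kappa'}$ we have $\sigma_{n-1}\to0$ and $\sigma_n\to\infty$. By Proposition 2(i), the guess $v'+\varepsilon$ is not safe.

For $H=\infty$, at least one of $\psi=1$ and $\psi=1+x$ satisfies $\chi'(0)\ne0$, since the two values of $\chi'(0)$ differ by $2\lambda/a(0)$. Apply Proposition 2(ii) with $\varepsilon$ a large multiple of $h^{1/3}$. □

### A.4 Proof of Proposition 4

As before, it suffices to argue along a sequence with $\varepsilon\to0$ and $\varepsilon^3/h\to\infty$. Then (A.7) holds for $k=2$.

*Step 1: traps.* Fix $S>\max|F_y|/\beta$. Call a block of one or two adjacent cells a *trap* for $p$ if $p\ge S$ at its left end, $p\le-S$ at its right end, and $p$ falls by at least $S$ across each of its cells.

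For every $x\in X$, a trap contains exactly one root of (2). This root is an interior local maximiser. By (A.1), its Lipschitz constant in $x$ is $O(h)$.

Suppose that the values of $p$ at the nodes

$$m-1,\quad m+1,\quad m+2,\quad m+4\tag{A.9}$$

alternate in sign and exceed $2S$ in absolute value. Then this stretch contains a trap. If $p_{m+1}>0$, take the cell from $m+1$ to $m+2$. Otherwise consider the two cells from $m-1$ to $m+1$. Take the right one if $p_m\ge S$, the left one if $p_m\le-S$, and both in the remaining case.

*Step 2: widely separated roots in round three.* Fix a small $\delta$. By (A.7), $p_2$ changes by at most $C\varepsilon^2$ across any cell, and its variation on $J_\delta$ is at least $c\varepsilon^2/h$. It therefore changes by at least $c\varepsilon^2$ across at least $c/h$ cells of $J_\delta$. This remains true after discarding the cells that meet a sufficiently small fixed neighbourhood of $0$.

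For each remaining cell, take the middle third of the interval with endpoints $\xi(x_k)$ and $\xi(x_{k+1})$. By (A.8) it has length at least $c\varepsilon^2$. Some point $x^\circ$, with $c\le|x^\circ|\le C\delta$, thus belongs to at least $c\varepsilon^2/h$ of these middle thirds. The first and last of the corresponding cells supply endpoints $\underline y<\overline y$ with

$$\overline y-\underline y\ge c\varepsilon^2,\qquad \xi(\underline y)\ge x^\circ+c\varepsilon^2,\qquad\xi(\overline y)\le x^\circ-c\varepsilon^2.$$

The function $f_x(y)=F_y(x,y)+\beta p_2(y)$ is piecewise analytic, positive at the left end of $X$, and negative at the right end. Hence

$$y^-(x)=\inf\{y:f_x(y)<0\},\qquad y^+(x)=\sup\{y:f_x(y)>0\}$$

are roots and interior local maximisers. The selection $y^-$ is nondecreasing because $F_{xy}>0$. Where $\xi$ is defined, $f_x(y)$ has the sign of $x-\xi(y)$. Thus, on an interval $I$ of length $c\varepsilon^2$ centred at $x^\circ$,

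$$y^-\le\underline y,\qquad y^+\ge\overline y.$$

*Step 3: creating two traps.* In round three select $y^-$ everywhere, except at two pairs of nodes of the form $\{m,m+3\}$, where $y^+$ is selected. Place the pairs well inside $I$, at least $c\varepsilon^2$ apart. At the nodes (A.9), the slopes $G_i$ then alternate in sign and satisfy $|G_i|\ge c\varepsilon^2/h$.

By (A.7), every root satisfies $y=g+\varepsilon\beta\psi_2(g)/a+o(\varepsilon)$. Whatever the selection, therefore,

$$r=\varepsilon\big((L_*-I)\psi_2+o(1)\big).$$

Let $J^\circ=\{x:|x|\le\tfrac12(1+\max g')|x^\circ|\}$. This interval is a fixed distance from $I$, and the selected policy maps $J^\circ\cup I$ into $J^\circ$ with a fixed margin.

On $J^\circ$ we have $G\ge0$. For small $\delta$, the residual has a single sign there and $|r|\ge c\varepsilon$. Hence $w=\sum_{j<H-1}L^jr$ has that same sign on $J^\circ$, with $|w|\ge c\varepsilon$. By (4),

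$$p_3(x_i)=F_x(x_i,y_i)+\beta G_iw(y_i).$$

At the nodes (A.9), these values alternate in sign and have absolute value at least $c\varepsilon^3/h-C\to\infty$. By Step 1, $p_3$ has two traps at least $c\varepsilon^2$ apart.

*Step 4: traps reproduce themselves.* Suppose the input to a round has two such traps. Let $y^\circ$ be a point of the first, and put

$$\Psi(x)=F_y(x,y^\circ)+\beta F_x(y^\circ,y^\circ).$$

Since $\Psi'\ge c$, there are two points at which $|\Psi|\ge c$ and which are a fixed distance from each other, from $y^\circ$, and from the ends of $X$. Place a pair $\{m,m+3\}$ at each. Select the root in the second trap at these four nodes, and the root in the first trap everywhere else.

At the nodes of the first trap, $G_i=O(h)$. Induction on (3) shows that $u^j=F_x(y^\circ,y^\circ)+O(h)$ there for $1\le j\le H$. Since $H\ge2$, at the nodes (A.9) we obtain

$$u_i^H=F_x(x_i,y_i)+G_i\,(\Psi(x_i)+O(h)).$$

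These $G_i$ alternate in sign and have absolute value at least $c\varepsilon^2/h\to\infty$. The output therefore has two traps, now a fixed distance apart.

The constants in Step 4 do not depend on the round, so it can be repeated indefinitely. In every such round, the policy at both endpoints of $X$ lies within $2h$ of the same point $y^\circ$. Since $g$ is strictly increasing, $\max_i|y_i-g(x_i)|\ge c$. □
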